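\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{rk}{Remark}
\newtheorem{ex}{Example}
\newtheorem{Claim}{Claim}

\newcommand{\Rset}{\mathbb R}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}

\begin{document}

\title[Strongly indefinite minimax levels]{Strongly Indefinite Minimax Levels\\
Without Weak Continuity of the Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Phi$ be a locally Lipschitz functional on $V\oplus W$, quasi-concave
along the Banach space $V$ and weakly lower semi-continuous along the
reflexive space $W$. We prove that the level $\inf_W\sup_V\Phi$, when finite,
carries a Palais-Smale sequence. Both factors may be infinite dimensional, and
no weak continuity of the derivative is assumed. The proof is a bisection of
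minimax problems. We also ask when this level is critical without any
Palais-Smale condition. In a reflexive space, under the usual coercivity
conditions, $C^2$ regularity suffices in the concave case and $C^1$ does not.
In the quasi-concave case even $C^\infty$ does not.
\end{abstract}

\maketitle

A minimax theorem usually does two things. A topological argument produces
almost critical points, and a compactness condition makes them converge. For a
saddle on a space $E=V\oplus W$, the first step rests on Brouwer's theorem.
When both factors are infinite dimensional, this step already needs some
compactness, which is normally imposed on the derivative of the functional.

Jabri and Moussaoui \cite{JM}, and then Jabri \cite{J}, proposed to use
concavity along $V$ in place of compactness. For $\Phi\colon E\to\Rset$, put
$$
\varphi(w)=\sup_{v\in V}\Phi(v+w),\qquad c=\inf_{w\in W}\varphi(w),
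$$
and let $V(w)$ be the set where the supremum is attained. We keep the labels
of \cite{J} for the following conditions.
\begin{itemize}
\item[(i)] $\Phi(w)\to+\infty$ as $\|w\|\to\infty$ in $W$.
\item[(ii)] Each function $v\mapsto\Phi(v+w)$ is quasi-concave on $V$.
\item[(ii$'$)] Each function $v\mapsto\Phi(v+w)$ is concave on $V$.
\item[(iii)] $\Phi(v+w)\to-\infty$ as $\|v\|\to\infty$, uniformly for bounded $w$.
\item[(iv)] Each function $w\mapsto\Phi(v+w)$ is weakly lower semi-continuous on $W$.
\end{itemize}
Theorem 1 of \cite{J} states that, for a $C^1$ functional on a reflexive space
with $\dim V<\infty$, conditions (i), (ii), (iii) and (iv) make $c$ a critical
value. There the sets $V(w)$ are still compact. We ask what is left when this
compactness is removed too: \emph{if $\dim V=\dim W=\infty$, does
quasi-concavity produce even almost critical points at the level $c$, and when
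does it produce exact ones?}

Our main result answers the first part. Here $\partial\Phi$ is Clarke's
generalized gradient.

\begin{thm}\label{thm-main}
Let $E=V\oplus W$ be a Banach space with $W$ reflexive, and let
$\Phi\colon E\to\Rset$ be locally Lipschitz and satisfy \textup{(ii)} and
\textup{(iv)}. If $c$ is finite, there are $u_n\in E$ and
$\xi_n\in\partial\Phi(u_n)$ such that
$$
\Phi(u_n)\to c,\qquad \|\xi_n\|\to0 .
$$
If \textup{(i)} and \textup{(iii)} hold as well, then $\varphi$ has a
minimizer. For each minimizer $\overline w$, the sequence $(u_n)$ can be
chosen bounded, with $W$-components converging to $\overline w$ in norm.
\end{thm}

The space $V$ is arbitrary, and nothing is required of $\partial\Phi$. To our
knowledge, the statement is new even for $C^\infty$ functionals on a Hilbert
space. Neither (iv) nor the reflexivity of $W$ can be omitted.

The answer to the second part depends on the smoothness of $\Phi$. Let $E$ be
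reflexive and assume (i), (iii) and (iv). The table shows whether $c$ must be
a critical value.

\begin{center}
\begin{tabular}{l|c|c}
The derivative $\Phi'$ is & under (ii$'$) & under (ii)\\ \hline
continuous & no & no\\
locally uniformly continuous & yes & no, even for $C^\infty$\\
uniformly continuous on bounded sets & yes & yes
\end{tabular}
\end{center}

The middle row covers all $C^2$ functionals. The counterexamples are weakly
upper semi-continuous functionals on a Hilbert space with no critical point at
all. They disprove the infinite dimensional statement \cite[Theorem 9]{J}, and
they show that the sequence in Theorem~\ref{thm-main} cannot be replaced by a
point.

Section 1 compares these results with earlier ones, and Section 2 collects the
tools. In Section 3 we prove a quantitative local theorem and deduce
Theorem~\ref{thm-main} from it. Section 4 establishes the table.

\section{The Origins of the Question}

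Two classical methods apply to a saddle with infinite dimensional factors.

The first is reduction, as developed by Lazer, Landesman and Meyers \cite{LLM}
and by Amann \cite{Amann}. If $\Phi$ is smooth and strongly concave along $V$,
then $V(w)$ is a single point depending continuously on $w$, and one works
with the smooth functional $\varphi$. A concave functional on a Hilbert space
can be brought to this case by subtracting $\varepsilon\|v\|^2$, but that
operation destroys quasi-concavity. The idea of \cite{J} is to use a
continuous selection of $w\mapsto V(w)$ instead. However, contrary to what is
asserted there, such a selection need not exist, even in the plane. The
function
$$
\Phi(v,w)=vw+w^2-\tfrac12(|v|-1)_+^2
$$
satisfies all five conditions above, and $V(w)=\{w+\operatorname{sgn}w\}$ for
$w\ne0$. In infinite dimension there is a further obstacle. The functionals of
Theorem~\ref{thm-no} have $\|\Phi'\|\ge1$ on the whole graph of
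$w\mapsto V(w)$, so the sequence of Theorem~\ref{thm-main} cannot be found on
that graph.

The second method is linking. Benci and Rabinowitz \cite{BR} require $\Phi'$
to be a compact perturbation of a linear operator. Kryszewski and Szulkin
\cite{KS} require a semi-continuity condition akin to (iv), together with the
weak sequential continuity of $\Phi'$. Their method was adapted to locally
Lipschitz functionals by Alves and Patricio \cite{AP}. The weak continuity of
$\Phi'$ remains a hypothesis in the linking theorem of Bernini and Bieganowski
\cite{BB}, which dispenses with semi-continuity, and in the saddle point
theorem of Colin and Songo \cite{CS}. It is a restrictive hypothesis, which
fails already for $\|w\|^4-\|v\|^4$ on a Hilbert space. These theorems need no
concavity. Theorem~\ref{thm-main} shows that, in the presence of
quasi-concavity, the hypothesis on the derivative can be dropped.

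Our local statement, Theorem~\ref{thm-local}, is closest to the two-set mean
value inequality of Clarke and Ledyaev \cite{CL}. They estimate a gradient in
terms of the infimum of a function on one convex set and its supremum on
another, assuming that at least one set is norm compact. We need an estimate
of this kind for a ball of $W$ and a ball of $V$, neither of which is compact.
The last step of our proof combines a vector field with a fixed point theorem,
in the spirit of \cite{CL}. The new step is a bisection that manufactures a
compact set near which this can be done.

\section{Some Tools from Nonsmooth and Convex Analysis}

Throughout, $V$ and $W$ are closed complementary subspaces of a real Banach
space $E$. We use the equivalent norm $\|v+w\|=\max(\|v\|,\|w\|)$, so the
closed unit balls satisfy $B_E=B_V+B_W$.

For $\Phi$ locally Lipschitz, put
$$
\Phi^\circ(u;x)=\limsup_{y\to u,\ t\downarrow0}\frac{\Phi(y+tx)-\Phi(y)}{t},
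\qquad
\partial\Phi(u)=\{\xi\in E^*;\ \xi\le\Phi^\circ(u;\cdot)\}.
$$
We use the following facts from \cite[Chapter 2]{Clarke}. The set
$\partial\Phi(u)$ is nonempty, convex and weak-$*$ compact, with support
function $\Phi^\circ(u;\cdot)$. The function $\Phi^\circ(\cdot\,;x)$ is upper
semi-continuous. One has
$\partial(\Phi\pm\Psi)\subset\partial\Phi\pm\partial\Psi$. Finally, by
Lebourg's theorem, $\Phi(y)-\Phi(u)=\langle\xi,y-u\rangle$ for some
$z\in[u,y]$ and some $\xi\in\partial\Phi(z)$.

We write
$$
\lambda(u)=\min\{\|\xi\|;\ \xi\in\partial\Phi(u)\}.
$$
A point $u$ is \emph{critical} if $\lambda(u)=0$. A \emph{Palais-Smale
sequence at the level $c$} satisfies $\Phi(u_n)\to c$ and $\lambda(u_n)\to0$.

\begin{rk}\label{rk-convex}
If $\Phi$ is convex along $W$, monotonicity of difference quotients gives
$\Phi^\circ(u;h)\le\Phi(u+h)-\Phi(u)$ for $h\in W$. Hence, for
$\xi\in\partial\Phi(v+w)$, the restriction $\xi|_W$ is a subgradient of the
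convex function $\Phi(v+\cdot)$ at $w$.
\end{rk}

The first lemma is the usual pseudo-gradient construction (cf.\ \cite{Chang}),
carried out near a compact set.

\begin{lem}\label{lem-field}
Let $K\subset E$ be nonempty and compact, with $\lambda>\sigma>0$ on $K$.
There are $\rho>0$ and a continuous map $X\colon E\to B_E$, with values in a
finite dimensional subspace, such that
$$
\Phi(u+tX(u))\ge\Phi(u)+\sigma t
\qquad\text{if }\dist(u,K)<\rho\text{ and }0\le t\le\rho .
$$
\end{lem}

\begin{proof}
For $z\in K$, separate the weak-$*$ compact convex sets $\partial\Phi(z)$ and
$\sigma B_{E^*}$. This gives a unit vector $x_z$ with
$\Phi^\circ(z;-x_z)<-\sigma$. By upper semi-continuity, there is $\rho_z>0$
such that $\langle\xi,x_z\rangle>\sigma$ whenever $\xi\in\partial\Phi(y)$ and
$\|y-z\|<3\rho_z$. Cover $K$ by finitely many open balls with centres $z_i$
and radii $\rho_i=\rho_{z_i}$. Choose $\rho\le\min_i\rho_i$ so small that they
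also cover the $\rho$-neighbourhood of $K$, and set
$$
\alpha_i(u)=\Bigl(2-\frac{\|u-z_i\|}{\rho_i}\Bigr)_+,\qquad
X(u)=\frac{\sum_i\alpha_i(u)x_{z_i}}{\max\bigl(1,\sum_i\alpha_i(u)\bigr)} .
$$
If $\dist(u,K)<\rho$, then $X(u)$ is a convex combination of vectors $x_{z_i}$
with $\|u-z_i\|<2\rho_i$. For these indices, every $y\in[u,u+\rho X(u)]$
satisfies $\|y-z_i\|<3\rho_i$. Thus $\langle\xi,X(u)\rangle>\sigma$ for all
$\xi\in\partial\Phi(y)$, and Lebourg's theorem concludes.
\end{proof}

The second lemma is Browder's selection argument \cite{Browder}. It selects
from strict superlevel sets, which behave better than the sets $V(w)$.

\begin{lem}\label{lem-select}
Let $W$ be reflexive, and let $\Phi$ be continuous and satisfy \textup{(ii)}
and \textup{(iv)}. Let $D$ be a closed ball of $W$, let $A\subset V$ be
convex, and let
$$
\alpha<\inf_{w\in D}\sup_{v\in A}\Phi(v+w).
$$
There are a compact convex set $P\subset A$ and a continuous map
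$s\colon D\to P$ such that
$$
\min_{w\in D}\max_{v\in P}\Phi(v+w)>\alpha,\qquad
\Phi(s(w)+w)>\alpha\quad\text{for all }w\in D .
$$
\end{lem}

\begin{proof}
The sets $\{w\in D;\ \Phi(v+w)>\alpha\}$, $v\in A$, form a weakly open cover
of the weakly compact set $D$. Let $v_1,\dots,v_k$ give a finite subcover, and
let $P$ be their convex hull. The function $w\mapsto\max_P\Phi(\cdot+w)$ is
weakly lower semi-continuous and exceeds $\alpha$ on $D$, so it has a minimum
that exceeds $\alpha$. Put $\beta_i(w)=(\Phi(v_i+w)-\alpha)_+$ and
$s=\sum_i\beta_iv_i/\sum_i\beta_i$. The second inequality follows from (ii).
\end{proof}

Section 4 also uses the following form of Sion's theorem \cite{Sion}.

\begin{thm}[Sion's minimax theorem]
Let $K$ and $D$ be nonempty convex subsets of Hausdorff topological vector
spaces, with $K$ compact. Let $G\colon K\times D\to\Rset$ be quasi-concave and
upper semi-continuous in the first variable, and quasi-convex and lower
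semi-continuous in the second. Then $\max_K\inf_DG=\inf_D\max_KG$.
\end{thm}

\section{Bisection of Minimax Problems}

By a \emph{box} we mean a triple $Q=(C,w,r)$, where $C\subset V$ is nonempty,
convex and norm compact, $w\in W$ and $r>0$. Its lower and upper values are
$$
a(Q)=\inf_{y\in w+rB_W}\ \max_{v\in C}\Phi(v+y),\qquad
b(Q)=\sup_{v\in C+rB_V}\Phi(v+w).
$$
In the first the minimizing variable may move by $r$, and in the second the
maximizing variable may. Clearly
\begin{equation}\label{eq-between}
a(Q)\le\max_{C+w}\Phi\le b(Q).
\end{equation}
If $W$ is reflexive and (iv) holds, then $a(Q)$ is finite. Here is the
abstract result from which Theorem~\ref{thm-main} will follow.

\begin{thm}\label{thm-local}
Let $W$ be reflexive, and let $\Phi$ be locally Lipschitz and satisfy
\textup{(ii)} and \textup{(iv)}. Let $\sigma>0$, and suppose that a box
$Q_0=(C_0,w_0,r_0)$ satisfies
$$
b(Q_0)-a(Q_0)<\sigma r_0 .
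$$
Then there is $u\in C_0+w_0+r_0B_E$ such that
$$
a(Q_0)\le\Phi(u)\le b(Q_0),\qquad\lambda(u)\le\sigma .
$$
\end{thm}

The constant is optimal, because $b(Q)-a(Q)=r\|\Phi\|$ when $\Phi$ is linear.

\begin{proof}
Call a box $Q=(C,w,r)$ \emph{flat} if $b(Q)-a(Q)<\sigma r$.

\begin{Claim}
If $Q=(C,w,r)$ is flat, there is a flat box $Q'=(C',w',r/2)$ such that
\begin{gather*}
C\subset C'\subset C+\tfrac r2B_V,\qquad\|w'-w\|\le\tfrac r2,\\
a(Q)\le a(Q')\le b(Q')\le b(Q).
\end{gather*}
\end{Claim}

Let both variables move by $r/2$, and put
$$
m=\min_{y\in w+\frac r2B_W}\ \sup_{v\in C+\frac r2B_V}\Phi(v+y).
$$
The minimum is attained by (iv), and $a(Q)\le m\le b(Q)$. Since $Q$ is flat,
one of the numbers $m-a(Q)$ and $b(Q)-m$ is less than $\sigma r/2$.

Suppose that $m-a(Q)<\sigma r/2$. Take $C'=C$, and let $w'$ be a point where
the minimum is attained. Then $b(Q')=m$. Also $a(Q')\ge a(Q)$, because
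$w'+\frac r2B_W\subset w+rB_W$. So $Q'$ is as required.

Suppose that $b(Q)-m<\sigma r/2$. Apply Lemma~\ref{lem-select} with
$$
A=C+\tfrac r2B_V,\qquad D=w+\tfrac r2B_W,\qquad\alpha=b(Q)-\sigma r/2 .
$$
Take $w'=w$, and let $C'$ be the convex hull of $C\cup P$, a compact subset
of $A$. Then $a(Q')>\alpha$ because $C'\supset P$, and $a(Q')\ge a(Q)$ because
$C'\supset C$. Finally $b(Q')\le b(Q)$, because
$C'+\frac r2B_V\subset C+rB_V$. This proves the claim.

\medskip
By induction we obtain flat boxes $Q_n=(C_n,w_n,r_n)$ with $r_n=2^{-n}r_0$.
Write $a_n=a(Q_n)$ and $b_n=b(Q_n)$. The points $w_n$ converge in norm to some
$w_\infty$, and $\|w_\infty-w_n\|\le r_n$. Let $C_\infty$ be the closure of
$\bigcup_nC_n$. For every $n$, the set $C_n+r_nB_V$ is closed and
$$
C_n\subset C_\infty\subset C_n+r_nB_V .
$$
Hence $C_\infty$ is totally bounded, and the set
$$
Z=C_\infty+w_\infty\subset C_0+w_0+r_0B_E
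$$
is \emph{norm compact}. Its Hausdorff distance to $C_n+w_n$ is at most $r_n$.
Since $\Phi$ is continuous, it follows that
$$
\max_{C_n+w_n}\Phi\to d:=\max_Z\Phi .
$$
By \eqref{eq-between} and flatness, $a_n\to d$ and $b_n\to d$. In particular
$a_0\le d\le b_0$. Let $K=\{u\in Z;\ \Phi(u)=d\}$. It remains to prove the
following.

\begin{Claim}
Some $u\in K$ satisfies $\lambda(u)\le\sigma$.
\end{Claim}

Suppose not, and take $X$ and $\rho$ from Lemma~\ref{lem-field}. Write
$X=X_V+X_W$, and let $F\subset W$ be a finite dimensional subspace containing
the values of $X_W$. Since $b_n-\sigma r_n<a_n$, Lemma~\ref{lem-select} gives
a continuous map $s_n\colon w_n+r_nB_W\to C_n$ with
$$
\Phi(s_n(y)+y)>b_n-\sigma r_n\qquad\text{for all }y\in w_n+r_nB_W .
$$
The continuous map
$$
y\mapsto w_n-r_nX_W(s_n(y)+y)
$$
sends the finite dimensional ball $w_n+r_n(B_W\cap F)$ into itself. By
Brouwer's theorem it has a fixed point $y_n$. Put $z_n=s_n(y_n)+y_n$. Then
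$$
z_n+r_nX(z_n)=s_n(y_n)+r_nX_V(z_n)+w_n\in(C_n+r_nB_V)+w_n ,
$$
and therefore
\begin{equation}\label{eq-contra}
\Phi(z_n+r_nX(z_n))\le b_n<\Phi(z_n)+\sigma r_n .
\end{equation}
On the other hand, $\dist(z_n,Z)\le2r_n$ and $\liminf\Phi(z_n)\ge d$. So a
subsequence of $(z_n)$ converges to a point of $K$. Along it we eventually
have $\dist(z_n,K)<\rho$ and $r_n\le\rho$, and \eqref{eq-contra} contradicts
Lemma~\ref{lem-field}.
\end{proof}

The first consequence is an inf-sup counterpart of the gradient estimate given
by Ekeland's principle \cite{Ekeland}.

\begin{cor}\label{cor-ekeland}
Let $W$ and $\Phi$ be as in Theorem~\ref{thm-local}, and let $r,\sigma>0$.
Suppose that $\varphi(w_0)$ is finite and that
$$
\varphi(w_0)<\inf_{w_0+rB_W}\varphi+\sigma r .
$$
Then there is $u=v+w$ such that
$$
\|w-w_0\|\le r,\qquad\varphi(w_0)-\sigma r<\Phi(u)\le\varphi(w_0),\qquad
\lambda(u)\le\sigma .
$$
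\end{cor}

\begin{proof}
Apply Lemma~\ref{lem-select} with $A=V$, $D=w_0+rB_W$ and
$\alpha=\varphi(w_0)-\sigma r$. The box $Q=(P,w_0,r)$ has $a(Q)>\alpha$ and
$b(Q)\le\varphi(w_0)$, so Theorem~\ref{thm-local} applies to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Choose $w_n$ with $\varphi(w_n)<c+n^{-2}$, and apply
Corollary~\ref{cor-ekeland} at $w_n$ with $r=\sigma=1/n$. This gives a
Palais-Smale sequence $(u_n)$ at the level $c$.

The functional $\varphi$ is weakly lower semi-continuous, being a supremum of
such functionals. Under (i) it is coercive, because $\varphi\ge\Phi|_W$. So it
has a minimizer $\overline w$, and we may take $w_n=\overline w$ for all $n$.
The $W$-component of $u_n$ is then within $1/n$ of $\overline w$. Since
$\Phi(u_n)\to c$, the $V$-components are bounded by (iii).
\end{proof}

\begin{cor}
Let $W$ and $\Phi$ be as in Theorem~\ref{thm-local}, with $c$ finite. Then $c$
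is a critical value in each of the following cases.\\
\textup{(a)} Every Palais-Smale sequence at the level $c$ has a convergent
subsequence.\\
\textup{(b)} Conditions \textup{(i)} and \textup{(iii)} hold, and
$\dim V<\infty$.
\end{cor}

\begin{proof}
In both cases Theorem~\ref{thm-main} yields a Palais-Smale sequence at the
level $c$ that converges to some $u$. For every $x\in E$ we have
$\Phi^\circ(u;x)\ge\limsup\Phi^\circ(u_n;x)\ge0$, so $0\in\partial\Phi(u)$.
\end{proof}

Case (b) shows that \cite[Theorem 1]{J} is correct, although the selection
used in its proof may not exist.

We close this section by showing that both hypotheses on the $W$ side of
Theorem~\ref{thm-main} are needed.

\begin{ex}[$W$ is not reflexive]
Let $V=\ell^1$ and $W=c_0$. Let $\delta(v)$ be the distance from $v$ to the
convex set $\{x\in\ell^1;\ x_i\ge0,\ \sum_ix_i=1\}$, and put
$$
\Phi(v,w)=\langle v,w\rangle+\|w\|^2-\delta(v)^2 .
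$$
This functional is locally Lipschitz, is convex in $w$, and satisfies (i),
(ii$'$), (iii) and (iv). Since $\varphi(w)\ge\sup_iw_i\ge0=\varphi(0)$, we
have $c=0$. Let $\xi\in\partial\Phi(v,w)$. By Remark~\ref{rk-convex},
$\xi|_W=v+j$, where $\|j\|=2\|w\|$ and $\langle j,w\rangle=2\|w\|^2$. Thus
$$
\|w\|^2+\delta(v)^2=\langle\xi,w\rangle-\Phi(v,w),\qquad
\|v\|\le\|\xi\|+2\|w\| .
$$
Along a Palais-Smale sequence at the level $0$, the first relation gives
$w\to0$ and $\delta(v)\to0$. The second then gives $v\to0$. This is
impossible, because $\delta(0)=1$.
\end{ex}

\begin{ex}[Condition (iv) fails]
Let $V=\Rset$ and $W=\ell^2$, with orthonormal basis $(e_n)$. We use a
continuous version of the familiar exhaustion of the infinite dimensional
sphere by hemispheres. For $r=n+\theta$, with $n\ge1$ an integer and
$0\le\theta\le1$, put
\begin{align*}
K_r&=\operatorname{span}(e_1,\dots,e_{n-1})
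+\{\tau(\cos\alpha\,e_n+\sin\alpha\,e_{n+1});\ \tau\ge0,\ 0\le\alpha\le\pi\theta\},\\
k_r&=\cos(\pi\theta/2)\,e_n+\sin(\pi\theta/2)\,e_{n+1}.
\end{align*}
The two definitions at each integer agree. The closed convex cones $K_r$
increase with $r$, and their union is dense. Let $K_r^\circ$ be the polar cone.
Then $\langle k_r,\cdot\rangle\ge0$ on $K_r$, and
$\langle k_r,\cdot\rangle\le0$ on $K_r^\circ$. Define
$$
p(r,w)=\max_{x\in K_r\cap B_W}\langle x,w\rangle,\qquad
q(r,w)=\max_{y\in K_r^\circ\cap B_W}\langle y,w\rangle=\dist(w,K_r).
$$
These are the norms of the projections of $w$ on $K_r$ and $K_r^\circ$, so
$p^2+q^2=\|w\|^2$. Both are locally Lipschitz in $(r,w)$, since the Hausdorff
distance between $K_r\cap B_W$ and $K_{r'}\cap B_W$ is at most $\pi|r-r'|$.
Let $R_r$ be the projection onto the ball $e^{-r}B_W$, and put
$$
T(r,w)=\tfrac12\langle k_r,R_rw\rangle-2e^{-r},\qquad\Phi=p-q+T .
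$$
For $r<1$, give all these objects their values at $r=1$.

For almost every $r>1$ we have
$\partial_rT\ge\bigl(2-\frac12(\frac\pi2+1)\bigr)e^{-r}>0$. So $\Phi(r,w)$ is
nondecreasing in $r$, and it tends to $\|w\|$ as $r\to\infty$. Hence (ii)
holds, $\varphi(w)=\|w\|$ and $c=0$.

Let $\xi\in\partial\Phi(r,w)$. By the sum rule and Remark~\ref{rk-convex},
$\xi|_W=x-y+z$, where $x$ and $y$ attain the maxima defining $p$ and $q$, and
$z$ is the $W$-component of an element of $\partial T(r,w)$. As $T$ is
$\frac12$-Lipschitz in $w$, we have $\|z\|\le\frac12$. If $w\ne0$, one of $x$
and $y$ is a unit vector. Since $\langle x,y\rangle\le0$, this gives
$\|x-y\|\ge1$, so $\|\xi\|\ge\frac12$. If $w=0$, then $z=k_r/2$, because $R_r$
is the identity near $0$. In that case $\langle\xi,k_r\rangle\ge\frac12$. Thus
$\lambda\ge\frac12$ on all of $E$.
\end{ex}

\section{Exact Critical Points and Smoothness}

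We call $\Phi'$ \emph{locally uniformly continuous} if each point has a
neighbourhood on which $\Phi'$ is uniformly continuous. This holds when $\Phi$
is $C^2$. In infinite dimension it is stronger than continuity.

\begin{thm}\label{thm-yes}
Let $V$ be reflexive, and let $\Phi$ be a $C^1$ functional satisfying
\textup{(iii)} and one of the following assumptions.\\
\textup{(A)} Condition \textup{(ii)} holds, and $\Phi'$ is uniformly
continuous on bounded sets.\\
\textup{(B)} Condition \textup{(ii$'$)} holds, and $\Phi'$ is locally
uniformly continuous.

Then, for every local minimizer $\overline w$ of $\varphi$, there is
$\overline v\in V(\overline w)$ such that $\Phi'(\overline v+\overline w)=0$.
\end{thm}

The claim in the proof is an envelope theorem of Danskin type; see
\cite{BeRa,MS}. Such theorems normally assume that the derivative in $w$ is
upper semi-continuous for a topology in which the maximizers range over a
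compact set. Here that topology is the weak one, and the semi-continuity we
need has to be derived.

\begin{proof}
Each function $\Phi(\cdot+w)$ is continuous and quasi-concave on $V$, hence
weakly upper semi-continuous. By (iii), each $V(w)$ is nonempty, convex and
weakly compact. We may assume that $\overline w=0$ and $\varphi(0)=0$. Then
$\Phi\le0$ on $V$, with equality exactly on $V(0)$.

\begin{Claim}
For every $h\in W$, there is $v_*\in V(0)$ with
$\langle\Phi'(v_*),h\rangle\ge0$.
\end{Claim}

Put $g(v)=\langle\Phi'(v),h\rangle$. Choose $t_n\downarrow0$ with
$\varphi(t_nh)\ge0$, and choose $v_n\in V(t_nh)$. By (iii) the sequence
$(v_n)$ is bounded, so we may assume that $v_n\rightharpoonup v_*$. Put
$$
z_n=(1-\theta)v_*+\theta v_n .
$$
In case (A), take $\theta=1$. In case (B), take $\theta\in(0,1)$ so small that
all the $z_n$ lie in a ball $v_*+\rho B_E$ on which $\Phi'$ is uniformly
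continuous. In both cases $z_n\rightharpoonup v_*$. Moreover, there is a ball
$N$ of $V$, containing $v_*$ and all the $z_n$, on which $g$ is bounded and
\begin{equation}\label{eq-taylor}
|\Phi(z+th)-\Phi(z)-tg(z)|\le t\,\omega(t)
\qquad(z\in N,\ t>0\text{ small}),
\end{equation}
with $\omega(t)\to0$ as $t\downarrow0$.

Since $\Phi(v_n+t_nh)\ge0$, we have
$\Phi(z_n+t_nh)\ge(1-\theta)\Phi(v_*+t_nh)$. This is trivial in case (A) and
follows from concavity in case (B). By \eqref{eq-taylor},
\begin{equation}\label{eq-lower}
\Phi(z_n)+t_ng(z_n)\ge(1-\theta)\bigl(\Phi(v_*)+t_ng(v_*)\bigr)-2t_n\omega(t_n).
\end{equation}
Together with weak upper semi-continuity, this gives
$$
\Phi(v_*)\ge\limsup\Phi(z_n)\ge\liminf\Phi(z_n)\ge(1-\theta)\Phi(v_*).
$$
Hence $\Phi(v_*)=0$, that is $v_*\in V(0)$, and $\Phi(z_n)\to0$. Since
$\Phi(z_n)\le0$, inequality \eqref{eq-lower} now gives
$\liminf g(z_n)\ge(1-\theta)g(v_*)$.

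Fix a small $t>0$. By \eqref{eq-taylor} and the weak upper semi-continuity of
$\Phi(\cdot+th)$,
\begin{align*}
tg(v_*)+t\omega(t)\ge\Phi(v_*+th)&\ge\limsup_n\Phi(z_n+th)\\
&\ge t(1-\theta)g(v_*)-t\omega(t).
\end{align*}
So $\theta g(v_*)\ge-2\omega(t)$. Letting $t\downarrow0$ proves the claim.

\medskip
On $V(0)\times B_W$, consider
$$
G(v,h)=\langle\Phi'(v),h\rangle=\lim_{t\downarrow0}\frac{\Phi(v+th)}{t}.
$$
It is linear and continuous in $h$. In $v$ it is quasi-concave, being a
pointwise limit of quasi-concave functions. It is also norm continuous in $v$,
hence weakly upper semi-continuous on $V(0)$. Sion's theorem and the claim give
$$
\max_{v\in V(0)}\inf_{h\in B_W}G(v,h)=\inf_{h\in B_W}\max_{v\in V(0)}G(v,h)\ge0 .
$$
So $\Phi'(\overline v)$ vanishes on $W$ for some $\overline v\in V(0)$. It
vanishes on $V$ because $\overline v$ maximizes $\Phi|_V$.
\end{proof}

When $E$ is reflexive and (i) and (iv) hold, $\varphi$ has a global minimizer.
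So Theorem~\ref{thm-yes} gives the positive entries of the table. The negative
entries come from the next result.

\begin{thm}\label{thm-no}
Let $V=L^2(\Rset)$ and $W=\Rset$. There are functionals $\Phi_1$ and $\Phi_2$
on $V\oplus W$, without any critical point, such that\\
\textup{(a)} $\Phi_1$ is $C^1$ and satisfies \textup{(ii$'$)};\\
\textup{(b)} $\Phi_2$ is $C^\infty$ and satisfies \textup{(ii)};\\
\textup{(c)} both satisfy \textup{(i)}, \textup{(iii)} and \textup{(iv)}, are
Lipschitz on bounded sets, and are weakly upper semi-continuous.
\end{thm}

\begin{proof}
We write $t$ for the variable in $W$. Fix $\beta\in C_c^\infty(\Rset)$ of norm
$1$ in $V$, and put $e(t)=\beta(\cdot-\log t)$ for $t>0$. This is a $C^\infty$
curve in the unit sphere of $V$, so $\langle e,e'\rangle=0$. The vector
$te'(t)=-\beta'(\cdot-\log t)$ has constant norm. Both $e(t)$ and $te'(t)$
tend weakly to $0$ as $t\downarrow0$.

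\emph{The concave functional.} Let $\gamma(t)=2te(t)$ for $t>0$, and
$\gamma(t)=0$ for $t\le0$. Define
$$
\Phi_1(v,t)=\langle\gamma(t),v\rangle-\tfrac12(\|v\|-1)_+^2+t^2-t .
$$
Conditions (i), (ii$'$), (iii) and (iv) are immediate. Let
$\eta(t)=2e(t)+2te'(t)$ for $t>0$, and $\eta(t)=0$ for $t\le0$. Then
$$
\nabla_v\Phi_1=\gamma(t)-(\|v\|-1)_+\frac{v}{\|v\|},\qquad
\partial_t\Phi_1=\langle\eta(t),v\rangle+2t-1 .
$$
The second formula holds at $t=0$ because $e(t)\rightharpoonup0$. The curve
$\gamma$ is norm continuous, and $\eta$ is bounded and weakly continuous. So
both partial derivatives are jointly continuous, and $\Phi_1$ is $C^1$.

For $t\le0$ we have $\partial_t\Phi_1\le-1$. For $t>0$, the equation
$\nabla_v\Phi_1=0$ forces $v=(1+2t)e(t)$, and at this point
$\partial_t\Phi_1=1+6t$. So $\Phi_1$ has no critical point.

\emph{The smooth functional.} Choose $\chi,\psi\in C^\infty(\Rset)$ such that
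\begin{align*}
&\chi(0)=1,&&\chi'<0\text{ on }(-\infty,\tfrac14),&&\chi=0\text{ on }[\tfrac14,\infty),\\
&\psi(+\infty)=+\infty,&&\psi'>0\text{ on }(4,\infty),&&\psi=0\text{ on }(-\infty,4].
\end{align*}
Put $\mu(t)=\chi(t)e(t)$ for $t>0$. Define
$$
\Phi_2(v,t)=H(v,t)-\psi(\|v\|^2)-t,
$$
where $H(v,t)=2t\,\chi(\|v-\mu(t)\|^2)$ for $t>0$, and $H(v,t)=0$ for $t\le0$.
As $v\to v_0$ and $t\downarrow0$, we have
$\|v-\mu(t)\|^2\to\|v_0\|^2+1>\frac14$. So $H$ vanishes in a neighbourhood of
each point $(v_0,0)$, and $\Phi_2$ is $C^\infty$.

The function $H(\cdot,t)$ is nonnegative and vanishes outside $\frac32B_V$.
Hence the set $\{v;\ \Phi_2(v,t)+t\ge\alpha\}$ is a ball centred at $0$ if
$\alpha\le0$. If $\alpha>0$, it is a ball centred at $\mu(t)$, a point, or
empty. This proves (ii). Condition (i) holds because $\Phi_2(0,t)=|t|$ for
$|t|\ge\frac14$, and (iii) and (iv) are clear.

The gradients in $v$ of $H$ and of $\psi(\|v\|^2)$ have disjoint supports. So
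$\nabla_v\Phi_2=0$ leaves two possibilities. Either $t>0$ and $v=\mu(t)$, and
then $\partial_t\Phi_2=1$. Or else $t\le0$ or $\|v-\mu(t)\|\ge\frac12$, and
then $\partial_t\Phi_2=-1$. So $\Phi_2$ has no critical point.

\emph{The remaining properties.} Since $te'(t)$ is bounded, $\Phi_1'$ and
$\Phi_2'$ are bounded on bounded sets. So both functionals are Lipschitz on
bounded sets. They are weakly upper semi-continuous in $v$ for each fixed $t$,
and $t$ is a scalar, so they are weakly upper semi-continuous on bounded sets.
By (iii), each superlevel set meets each slab $\{|t|\le M\}$ in a bounded set.
The superlevel sets are therefore weakly closed.
\end{proof}

\begin{rk}
For $\Phi_1$ we have $c=0$, and the points $(\frac12e(t),t)$, $t\downarrow0$,
give a sequence as in Theorem~\ref{thm-main}. They stay at distance at least
$\frac12$ from the maximizers $(1+2t)e(t)$, and their weak limit $(0,0)$ is
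not critical.
\end{rk}

The functional of Example 2 does not satisfy (iii). We do not know whether a
Palais-Smale sequence at the level $c$ must exist when (iv) is replaced by
(iii) together with the reflexivity of $V$.

\end{document}
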